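# Minimax Rates for Transfer Learning through Enhanced Sufficient Representation: Undersmoothing the Source Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation learned from source data carries its estimation error into the target task. For the two-step method TESR, Ge, Zhou and Huang (2025) bound the target excess risk, up to logarithms, by
$$n_0^{-\tilde\beta_t/(2\tilde\beta_t+1)}+N^{-\tilde\beta_c/(4\tilde\beta_c+2)}.$$
Here $n_0,N$ are the target and source sample sizes, and $\tilde\beta_t,\tilde\beta_c$ are smoothness indices. We keep their objective functions and change the classes over which these are minimized. Under a quadratic growth condition of the kind used in their proof, and some regularity conditions, we obtain the rate
$$n_0^{-\min\{2\tilde\beta_t/(2\tilde\beta_t+1),\,1/2\}}+N^{-\min\{\tilde\beta_c/(\tilde\beta_c+1),\,1/2\}}.$$
The source exponent more than doubles, and it exceeds the usual exponent for estimating the representation itself. We show that the rate is minimax optimal, up to logarithms, among two-step procedures that control both the source and the target excess risk. We also show that attaining the source term requires an undersmoothed first step.

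## 1 Introduction

Transfer learning uses well-sampled source domains to help with a target task that has few observations. One way to do this is to pass on a representation of the covariates, which allows the source and target responses to be of different types. Any error in the representation is passed on as well, and it is important to know what this error costs.

Several authors have studied nonlinear representations in a single domain. Huang et al. (2024) learn them by maximizing distance covariance with a Gaussian regularizer. Chen et al. (2024) obtain fast rates for a criterion based on the generalized martingale difference divergence. For a penalized form of that criterion, Ge, Wu and Huang (2026) prove quadratic growth modulo rotations and an excess risk of order $n^{-2\beta/(2\beta+d)}$, for Hölder smoothness $\beta$ in dimension $d$. In the transfer setting, Jiao et al. (2024) study linear heads on an invariant representation. Their source exponent is $\beta/(2d+2+2\beta)$ for $\beta\le2$ and $\beta/(2d+3\beta)$ for $\beta>2$. Chai et al. (2026) obtain optimal fine-tuning rates for regression with squared loss.

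The closest work is that of Ge, Zhou and Huang (2025), hereafter GZH. Their method, Transfer learning through Enhanced Sufficient Representation (TESR), learns a representation $R_c$ from the sources and augments it with a component $R_t$ learned from the target. Unlike a squared loss, the target objective need not be stationary in $R_c$, so the first-step error enters linearly. GZH bound this error by the square root of the source excess risk. Even with the fast single-domain rate above, that argument would stop at the source exponent $\beta/(2\beta+d)$.

In this paper we go beyond this exponent and determine the optimal one. To first order, the target risk depends on the first-step error only through its integral against a bounded function. Noise averages out in this integral, so the first step should accept more variance in exchange for less bias. In the Hölder case the exponents compare as follows.

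| | Exponent of $n_0$ | Exponent of $N$ |
|---|---|---|
| GZH, Theorem 1 | $\beta/(2\beta+d)$ | $\beta/(4\beta+2d)$ |
| First step with the fast source rate (Theorem 2) | | at most $\beta/(2\beta+d)$ |
| Theorems 1 and 2 | $\min\{2\beta/(2\beta+d),1/2\}$ | $\min\{\beta/(\beta+d),1/2\}$ |

Our proofs build on known ideas. Undersmoothing for plug-in estimation is classical (Newey, 1994; Bickel and Ritov, 2003), as is perturbing a sieve estimator along a Riesz representer (Shen, 1997; Chen, Liao and Sun, 2014). Here the objective is a nonconvex, nonsmooth U-statistic, the representation is identified only up to rotation, and the representer has no smoothness. The target term uses chaining and the fact that approximation error is quadratic at a minimizer, which Ge, Wu and Huang (2026) also use. The lower bound uses a bias–variance argument in the manner of Low (1995) and Derumigny and Schmidt-Hieber (2023). Hedges (2025) shows for ridge regression that source-optimal tuning can be suboptimal for transfer.

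Section 2 recalls TESR and Section 3 defines the estimator. Section 4 states the results, and Section 5 discusses their limitations. All proofs are in the Appendix.

## 2 Method

### 2.1 Source representation

There are source domains $(X_s,Y_s)$, $s=1,\dots,S$, with total sample size $N$, and a target domain $(X_0,Y_0)$ with sample size $n_0$. Write $X_{pool}$ for the pooled source covariate and $Z$ for its one-hot domain label. Let $|\cdot|$ be the Euclidean norm, let primes denote independent copies, and let $G\sim\gamma_r=N(0,I_r)$. The squared distance covariance (Székely et al., 2007) and the energy distance are
$$\mathbb V(U,Y)=\mathbb E\big[|U-U'|\,(|Y-Y'|-|Y-Y''|-|Y'-Y'''|+|Y''-Y'''|)\big],$$
$$\mathbb D(U\Vert\gamma_r)=2\mathbb E|U-G|-\mathbb E|U-U'|-\mathbb E|G-G'|.$$
The source objective of GZH is
$$\mathcal L_S(R)=\sum_{s=1}^S\big\{-\mathbb V(R(X_s),Y_s)+\lambda_E\mathbb D(R(X_s)\Vert\gamma_{r_c})\big\}+\lambda_Z\mathbb V(R(X_{pool}),Z).$$

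### 2.2 Enhancement with target data

Their target objective is
$$\mathcal L_T(R_t,R_c)=-\mathbb V([R_t,R_c](X_0),Y_0)+\lambda_C\mathbb V(R_t(X_0),R_c(X_0))+\lambda_{E,0}\mathbb D(R_t(X_0)\Vert\gamma_{r_t}).$$
The tuning parameters are fixed positive numbers. Fix $B\ge2$. Let $\mathcal R_r$ be the set of measurable maps with values in $[-B,B]^r$, and let $T_B$ truncate each coordinate to $[-B,B]$. For population solutions $R_c^*\in\mathcal R_{r_c}$ and $R_t^*\in\mathcal R_{r_t}$, the excess risks are
$$\Delta_S(R_c)=\mathcal L_S(R_c)-\mathcal L_S(R_c^*),\qquad \Delta_T(R_t,R_c)=\mathcal L_T(R_t,R_c)-\mathcal L_T(R_t^*,R_c^*).$$
Both are unchanged when $R_c$ is multiplied by an orthogonal matrix. We omit the arguments when they are the estimators.

## 3 Estimation method

As in GZH, the empirical objectives $\mathcal L_{S,n}$ and $\mathcal L_{T,n}$ replace $\mathbb V$ and $\mathbb D$ by unbiased U-statistics of orders four and two. The latter uses a simulated Gaussian sample.

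Let $\mathcal B(\boldsymbol\beta)$ be the ball of radius $K$ in the anisotropic Besov space $B^{\boldsymbol\beta}_{p,q}([0,1]^d)$, and put $\tilde\beta=(\sum_i1/\beta_i)^{-1}$. Let $\mathcal Q_l(\boldsymbol\beta)$ be the partition of $[0,1]^d$ into boxes with side lengths $2^{-\lfloor l\min_j\beta_j/\beta_i\rfloor}$, $i=1,\dots,d$. Denote its cardinality by $M_l$. Given smoothness vectors $\boldsymbol\beta_c$ and $\boldsymbol\beta_t$, set
$$b=\min\{\tilde\beta_c,1\},\qquad \alpha_c=\frac b{1+b},\qquad \alpha_t=\min\Big\{\frac{2\tilde\beta_t}{2\tilde\beta_t+1},\frac12\Big\}.$$

**Algorithm 1 (undersmoothed TESR).**

*Step I.* Choose $l$ with $M=M_l\asymp N^{1/(1+b)}$. Let $\mathcal F_c$ consist of the maps in $\mathcal R_{r_c}$ that are polynomial on each box of $\mathcal Q_l(\boldsymbol\beta_c)$, of degree at most $m=\lceil\max_i\beta_{c,i}\rceil+2$ in each variable. Compute
$$\widehat R_c\in\operatorname*{argmin}_{R\in\mathcal F_c}\mathcal L_{S,n}(R).$$

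*Step II.* Put $\eta=n_0^{-\tilde\beta_t/(2\tilde\beta_t+1)}$, and take a minimal $\eta$-net of $\mathcal B(\boldsymbol\beta_t)$ in the supremum norm. Let $\mathcal F_t$ consist of the maps $T_Bf$ with all $r_t$ coordinates of $f$ in this net. Compute
$$\widehat R_t\in\operatorname*{argmin}_{R\in\mathcal F_t}\mathcal L_{T,n}(R,\widehat R_c).$$

The number $M$ is of larger order than the usual model size $N^{1/(1+2\tilde\beta_c)}$.

## 4 Theoretical Guarantees

Let $\mathcal X\subset[0,1]^d$ be a union of dyadic cubes with a common side length at least $1/K$. Let $\mu$ be the uniform distribution on $\mathcal X$. Norms and inner products of functions refer to $\mu$.

**Assumption 1 (data).** The source triples of covariate, response and domain label are i.i.d., and each domain has probability at least $1/K$. The target sample is i.i.d. and independent of them. For $s=0,\dots,S$, we have $|Y_s|\le K$, and $X_s$ has a $\mu$-density bounded by $K$.

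**Assumption 2 (smoothness).** On $\mathcal X$, each coordinate of $R_c^*$ agrees with a function in $\mathcal B(\boldsymbol\beta_c)$. Moreover $R_t^*=T_Bf^*$, where each coordinate of $f^*$ is in $\mathcal B(\boldsymbol\beta_t)$. Both $\tilde\beta_c$ and $\tilde\beta_t$ exceed $1/p$.

We allow the truncation of $R_c^*$ to be active on some cubes. Split the cubes into two sets $\mathcal X_{\rm free}$ and $\mathcal X_{\rm sat}$, the second of which may be empty, and put
$$\mathsf d(e)=\|e\|_2^2+\|e\mathbf 1_{\mathcal X_{\rm sat}}\|_1 .$$

**Assumption 3 (source solution).**

(i) For every $R\in\mathcal R_{r_c}$, we have $\min_O\mathsf d(OR-R_c^*)\le K\Delta_S(R)$, where $O$ ranges over orthogonal matrices.

(ii) We have $r_c\ge2$, $|R_c^*|\le B-1$ on $\mathcal X_{\rm free}$, and $|R_c^*|\ge B$ on $\mathcal X_{\rm sat}$. Moreover $\int R_c^*R_c^{*\top}d\mu\succeq I/K$, and
$$\mu\{x\in\mathcal X_{\rm free}:|R_c^*(x)-z|\le s\}\le Ks^2\quad\text{for all } z \text{ and all } s>0 .$$

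**Assumption 4 (target solution).** $R_t^*$ minimizes $\mathcal L_T(\cdot,R_c^*)$ over $\mathcal R_{r_t}$. Each coordinate of $f^*(X_0)$ has a density bounded by $K$.

**Remark 1.** These conditions relate to those of GZH as follows.

- GZH define the population solutions by constrained problems in their main text, and take $R_c^*$ to minimize $\mathcal L_S$ in their proof. We use the penalized definition.
- They treat the solutions as exactly Gaussian. A Besov function with $\tilde\beta>1/p$ is bounded, so we keep only the moment, small-ball and density bounds that Gaussianity would give.
- For empty $\mathcal X_{\rm sat}$, Assumption 3(i) is a global, rotation-invariant form of the inequality that their Appendix B.1 uses to bound $\|\widehat R_c-R_c^*\|$. They argue for it locally in the scalar case. We assume it, and Theorem 2(iii) shows that some such condition is necessary.
- We add two regularity conditions. The coordinates of each representation share one smoothness vector. Also, growth is measured under $\mu$, which corresponds to a pooled source density bounded below on a union of cubes.

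Constants $C,c>0$ may depend on $K,B,d,S,r_c,r_t$ and on the smoothness and tuning parameters. The notation $\widetilde{\mathcal O}$ also hides logarithms. We begin with the source excess risk.

**Lemma 1.** Under Assumptions 1, 2 and 3(i), with probability at least $1-C/N$,
$$\Delta_S(\widehat R_c)\le CN^{-\alpha_c}\log N .$$

The next lemma is the main step. It shows that this rate passes to the target without a square root.

**Lemma 2.** Under Assumptions 1–3, for each fixed $R_t\in\mathcal R_{r_t}$, with probability at least $1-C/N$,
$$|\mathcal L_T(R_t,\widehat R_c)-\mathcal L_T(R_t,R_c^*)|\le CN^{-\alpha_c}\log^2N .$$

**Theorem 1 (convergence on the target domain).** Under Assumptions 1–4, Algorithm 1 satisfies
$$\mathbb E\Delta_S=\widetilde{\mathcal O}(N^{-\alpha_c}),\qquad \mathbb E\max\{\Delta_T,0\}=\widetilde{\mathcal O}(n_0^{-\alpha_t})+\widetilde{\mathcal O}(N^{-\alpha_c}).$$
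Without Assumption 3(ii), so that $r_c=1$ is allowed, the second bound holds with $\alpha_c/2$ in place of $\alpha_c$. Without Assumption 4, it holds with $\min\{\tilde\beta_t,1/2\}$ in place of $\alpha_t$, provided Step II uses $\eta=n_0^{-\tilde\beta_t}$.

Every exponent in Theorem 1, including those of the two weaker versions, is strictly larger than its counterpart in GZH. The ratio of $\alpha_c$ to their source exponent lies in $(2,3]$.

**Remark 2.** The output can be taken to be a ReLU network. The net in Step II may consist of networks at the cost of doubling $\eta$ (Suzuki and Nitanda, 2021, Proposition 2). The multiplication networks of Yarotsky (2017), with trapezoidal cutoffs for the boxes, approximate $\widehat R_c$ within $1/N$ in $L^1$ using $\widetilde{\mathcal O}(M)$ weights. Both objectives are Lipschitz in $L^1$, so the bounds are unchanged.

We turn to optimality. A *two-step procedure* is any possibly randomized pair $(\widehat R_c,\widehat R_t)\in\mathcal R_{r_c}\times\mathcal R_{r_t}$ in which $\widehat R_c$ uses only the source data. Since $\mathcal L_T$ does not normalize $R_c$, rescaling $R_c$ can make $\Delta_T$ negative. We therefore consider the two excess risks together. Let $\mathcal P$ be the class of models satisfying Assumptions 1–4, with responses of dimension at most $K$.

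**Theorem 2 (lower bounds).** Let $d,r_c,r_t\ge2$, and suppose that each of $\boldsymbol\beta_c,\boldsymbol\beta_t$ has an entry at least one. Let $B$, and then $K$, be sufficiently large. Every two-step procedure satisfies the following.

(i) If $\sup_{\mathcal P}\mathbb E\Delta_S\le\varepsilon$ and $\varepsilon\ge N^{-2\tilde\beta_c/(2\tilde\beta_c+1)}$, then
$$\sup_{\mathcal P}\mathbb E\Delta_T\ge c\big\{n_0^{-\alpha_t}+(N\varepsilon)^{-\tilde\beta_c}\big\}-C\varepsilon .$$

(ii) If $N\ge\max\{n_0,C\}$, then
$$\sup_{\mathcal P}\max\{\mathbb E\Delta_S,\mathbb E\Delta_T\}\ge c\,(n_0^{-\alpha_t}+N^{-\alpha_c}).$$

(iii) If Assumption 3 is replaced by the requirement that $R_c^*$ minimizes $\mathcal L_S$, then the supremum of $\mathbb E\Delta_T$ is at least $c$ at all sample sizes.

Part (ii) matches Theorem 1 up to logarithms. Part (i) shows why the first step must be undersmoothed. If it attains the fast source rate $N^{-2\tilde\beta_c/(2\tilde\beta_c+1)}$, then the worst-case target excess risk is at least of order $N^{-\tilde\beta_c/(2\tilde\beta_c+1)}$, however large $n_0$ is.

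## 5 Conclusion and Discussion

We have determined the minimax rate for the pair of TESR excess risks under quadratic growth. The source term is of smaller order than the usual estimation error of the representation, and it is attained by fitting the sources with a deliberately large model.

Several questions remain. Our estimator uses known smoothness vectors and exact minimization, and we do not track the dependence of the constants on $r_c,r_t$. Lemma 2 uses the linear structure of $\mathcal F_c$, so it does not cover fully trained networks. The models in Theorem 2 show that our assumptions can hold together, but they have nonempty $\mathcal X_{\rm sat}$, and we do not construct one without active truncation. The optimal rate for $r_c=1$ is left open. Finally, our results concern excess risk. They neither assume nor imply that the population solutions are sufficient.

## References

Bickel, P. J. and Y. Ritov (2003). Nonparametric estimators which can be "plugged-in". *Annals of Statistics* 31, 1033–1053.

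Chai, J., J. Fan, C. Gao and Q. Yin (2026). SMART fine-tuning factor augmented neural Lasso. arXiv:2604.12288.

Chen, X., Z. Liao and Y. Sun (2014). Sieve inference on possibly misspecified semi-nonparametric time series models. *Journal of Econometrics* 178, 639–658.

Chen, Y., Y. Jiao, R. Qiu and Z. Yu (2024). Deep nonlinear sufficient dimension reduction. *Annals of Statistics* 52, 1201–1226.

Derumigny, A. and J. Schmidt-Hieber (2023). On lower bounds for the bias-variance trade-off. *Annals of Statistics* 51, 1510–1533.

Ge, Y., S. Wu and J. Huang (2026). Learning deep sufficient representation with privacy guarantee. arXiv:2612.22609.

Ge, Y., X. Zhou and J. Huang (2025). Transfer learning through enhanced sufficient representation: Enriching source domain knowledge with target data. arXiv:2502.20414.

Hedges, C. E. (2025). Source-optimal training is transfer-suboptimal. arXiv preprint.

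Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Huang, J., Y. Jiao, X. Liao, J. Liu and Z. Yu (2024). Deep dimension reduction for supervised representation learning. *IEEE Transactions on Information Theory* 70, 3583–3598.

Jiao, Y., H. Lin, Y. Luo and J. Z. Yang (2024). Deep transfer learning: Model framework and error analysis. arXiv:2410.09383.

Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Annals of Statistics* 23, 824–835.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica* 62, 1349–1382.

Shen, X. (1997). On methods of sieves and penalization. *Annals of Statistics* 25, 2555–2591.

Suzuki, T. and A. Nitanda (2021). Deep learning is adaptive to intrinsic dimensionality of model smoothness in anisotropic Besov space. *Advances in Neural Information Processing Systems* 34, 3609–3621.

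Székely, G. J., M. L. Rizzo and N. K. Bakirov (2007). Measuring and testing dependence by correlation of distances. *Annals of Statistics* 35, 2769–2794.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 103–114.

# Appendix

## A Additional technical details

The excess risks are bounded, so in the upper bounds we may assume that $N$ and $n_0$ are large. Each box of Step I then lies in one cube of $\mathcal X$ or outside $\mathcal X$. Boxes outside $\mathcal X$ are ignored.

### A.1 Anisotropic Besov space

Let $\mathsf r=\lfloor\max_i\beta_i\rfloor+1$. Let $w_j(f)$ be the supremum of the $L^p$ norms of the $\mathsf r$th differences of $f$, over steps $y$ with $|y_i|\le2^{-j/\beta_i}$. The Besov norm is $\|f\|_{L^p}+\|(2^jw_j(f))_{j\ge0}\|_{\ell^q}$.

We use the B-spline decomposition in the supplement of Suzuki and Nitanda (2021). If $\tilde\beta>1/p$ and $m>\max_i\beta_i+1$, every $f\in\mathcal B(\boldsymbol\beta)$ can be written as
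$$f=\sum_{l\ge0}\sum_j\vartheta_{lj}N_{lj},\qquad \|(\vartheta_{lj})_j\|_{\ell^p}\le CM_l^{1/p-\tilde\beta}.\tag{1}$$
Here $N_{lj}$ are the $O(M_l)$ tensor-product cardinal B-splines of degree $m$ on $\mathcal Q_l$. They are nonnegative and sum to one over $j$. Each is supported on at most $(m+1)^d$ boxes.

**Lemma A.1.** (a) There is $R_M\in\mathcal F_c$ with $M^{-1}\sum_Q\sup_Q|R_M-R_c^*|\le CM^{-b}$, where $Q$ ranges over the boxes of Step I.

(b) The logarithm of the supremum-norm covering number of $\mathcal B(\boldsymbol\beta)$ at scale $s$ is $\widetilde{\mathcal O}(s^{-1/\tilde\beta})$.

*Proof.* (a) Truncate (1) at level $l$ in each coordinate. A spline of level $l'>l$ meets a bounded number of boxes $Q$. Hence the suprema over the boxes of the level-$l'$ sum have $\ell^p$ norm at most $CM_{l'}^{1/p-\tilde\beta_c}$. Their $\ell^1$ norm is at most $M^{(1-1/p)_+}$ times this. Summing over $l'$, the uniform errors $s_Q$ of the truncation satisfy
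$$\sum_Qs_Q\le CM^{(1-1/p)_++1/p-\tilde\beta_c}\le CM^{1-b}.$$
Multiply the polynomial on $Q$ by $B/(B+s_Q)$. It then takes values in $[-B,B]^{r_c}$, and its error is at most $Cs_Q$.

(b) We may take $p<\infty$, since (1) for $p=\infty$ implies (1) for every finite $p$. The levels beyond some $L=O(\log(1/s))$ contribute at most $s$. In the other levels, discard the coefficients smaller than $s/L$ and round the rest to multiples of $s/L$. The error is $O(s)$. The number of retained coefficients is at most
$$C\sum_l\min\{M_l,(L/s)^pM_l^{1-p\tilde\beta}\}\le C(L/s)^{1/\tilde\beta}.$$
The position and value of each take $O(\log(1/s))$ bits. ∎

Equivalence of norms on polynomials gives, for $v$ polynomial of degree at most $m$ in each variable on a box $Q$,
$$\int_Q|v|^2d\mu\ge c\,\mu(Q)\sup_Q|v|^2 .\tag{2}$$

### A.2 Form of the objectives

Write $\delta f(x,x')=f(x)-f(x')$ and $h(z)=\mathbb E|z-G|$. The function $h$ has bounded derivatives of every positive order. Conditioning on the covariates gives, up to terms not involving $R$,
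$$\mathcal L_S(R)=\iint W|\delta R|\,d\mu\,d\mu+\int w\,h(R)\,d\mu,$$
$$\mathcal L_T(R_t,R)=\iint\big\{W_1|(\delta R_t,\delta R)|+W_2|\delta R|\big\}\,d\mu\,d\mu .\tag{3}$$
The weights are bounded by $C$, and $W,W_1,W_2$ are symmetric. In particular, both objectives are Lipschitz in $L^1$.

Put $u(a)=a/|a|$, $u(0)=0$ and $\psi(s)=\min\{s,s^2\}$. For $a\ne0$,
$$0\le|a+y|-|a|-u(a)\cdot y\le|y|^2/(2|a|),\tag{4}$$
$$|u(a+y)-u(a)|\le2\min\{1,|y|/|a|\},\tag{5}$$
$$|u(a+y)-u(a)-\nabla u(a)y|\le C\psi(|y|/|a|).\tag{6}$$
For (6), use Taylor's theorem if $|y|\le|a|/2$, and $\|\nabla u(a)\|\le1/|a|$ otherwise.

### A.3 Concentration

By the block representation of Hoeffding (1963, Section 5), Bernstein's inequality applies to U-statistics. For a kernel $\mathsf k$ of order at most four with $|\mathsf k|\le C$, with probability at least $1-2\exp(-x)$,
$$|U_n\mathsf k-\mathbb E\mathsf k|\le C\{(\mathbb E\mathsf k^2)^{1/2}\sqrt{x/n}+x/n\}.$$
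Suppose a class of such kernels has a uniform $N^{-1}$-net of log-cardinality at most $CD\log N$, with $D\ge1$, and that $n\asymp N$. A union bound gives, with probability at least $1-C/N$ and for all kernels in the class,
$$|U_n\mathsf k-\mathbb E\mathsf k|\le C\Big\{(\mathbb E\mathsf k^2)^{1/2}\sqrt{\frac{D\log N}N}+\frac{D\log N}N\Big\}.\tag{7}$$

We apply (7) to differences of values of $\mathcal L_{S,n}$. The pooled term is treated directly. The other terms are treated conditionally on the domain labels, since all domain sizes exceed $N/(2K)$ outside an exponentially unlikely event. The parts of the kernels that involve $R$ are sums of terms $|R(X_i)-R(X_j)|$ and $|R(X_i)-G_j|$ with bounded weights.

## B Proofs of the theoretical results

### B.1 Theoretical results for learning $R_c$

Write $R^*=R_c^*$ and $\epsilon_N=N^{-\alpha_c}\log N$. Each of $M^{-b}$, $M\log N/N$ and $\sqrt{\log N/N}$ is $O(\epsilon_N)$. Choose an orthogonal matrix $O$ that minimizes $\mathsf d(O\widehat R_c-R^*)$, and put
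$$R=O\widehat R_c,\qquad e=R-R^*,\qquad \nu_O(f)=\mathcal L_{S,n}(O^\top f)-\mathcal L_S(f).$$
The pair $(O,R)$ ranges over a bounded set in a normed space of dimension $O(M)$, with the supremum norm on $R$. Thus (7) holds with $D=M$ for kernels that are $CN$-Lipschitz in $(O,R)$. It holds with $D=1$ when only $O$ varies.

**Proof of Lemma 1.** Since $\mathcal L_{S,n}(\widehat R_c)\le\mathcal L_{S,n}(R_M)$,
$$\Delta_S(\widehat R_c)\le\Delta_S(R_M)+\{\nu_I(R_M)-\nu_I(R^*)\}+\{\nu_I(R^*)-\nu_O(R^*)\}+\{\nu_O(R^*)-\nu_O(R)\}.$$
By Lemma A.1, both $\Delta_S(R_M)$ and $\|R_M-R^*\|_2^2$ are $O(\epsilon_N)$. By (7), the first two brackets are $O(\epsilon_N)$, and the third is at most $C(\sqrt{\epsilon_N}\|e\|_2+\epsilon_N)$. Assumption 3(i) gives $\|e\|_2^2\le K\Delta_S(\widehat R_c)$. Therefore
$$\mathsf d(e)\le K\Delta_S(\widehat R_c)\le C\epsilon_N .\tag{8}$$
This proves the lemma. ∎

**Proof of Lemma 2.**

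*Step 1: expansions.* Let $a=\delta R^*$ and $\Omega=\mathcal X^2\setminus\mathcal X_{\rm sat}^2$. If exactly one of $x,x'$ is in $\mathcal X_{\rm sat}$, then $|a|\ge1$. Hence Assumption 3(ii) gives, for every $x$,
$$\mu\{x':(x,x')\in\Omega,\ |a|\le s\}\le Cs^2 .$$
Integrating over dyadic shells, and only over $x'$ with $(x,x')\in\Omega$, we obtain
$$\int_{|a|\le s}\frac{d\mu(x')}{|a|}\le Cs,\qquad \int\psi\Big(\frac s{|a|}\Big)d\mu(x')\le Cs^2\Big(1+\log_+\frac1s\Big).\tag{9}$$
Since $\psi(s+s')\le4\psi(s)+4\psi(s')$, every bounded $f$ satisfies
$$\iint_\Omega\psi\Big(\frac{|\delta f|}{|a|}\Big)\le C\Lambda(f),\qquad \Lambda(f):=\int|f|^2\Big(1+\log_+\frac1{|f|}\Big)\le2\|f\|_2^2\log N+\frac1N .\tag{10}$$

Apply (4) and (9) to (3) on $\Omega$, and the triangle inequality on $\mathcal X_{\rm sat}^2$. For every bounded $f$, this gives
$$|\mathcal L_T(R_t,R^*+f)-\mathcal L_T(R_t,R^*)-\langle g,f\rangle|\le C\mathsf d(f),\tag{11}$$
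where
$$g(x)=2\int\mathbf 1_\Omega\Big\{\frac{W_1a}{|(\delta R_t,a)|}+W_2u(a)\Big\}d\mu(x')$$
is deterministic and bounded by $C$. By (8), it remains to prove $|\langle g,e\rangle|\le C\epsilon_N\log N$.

Define
$$Hv(x)=2\int\mathbf 1_\Omega W\,\nabla u(a)\,\delta v\,d\mu(x')+w(x)\nabla^2h(R^*(x))v(x).$$
This operator is symmetric on bounded functions, and $\|Hv\|_\infty\le C\|v\|_\infty$ by (9). Call $v$ *admissible* if it is bounded and vanishes on $\mathcal X_{\rm sat}$. For such $v$, the maps $R^*\pm tv$ belong to $\mathcal R_{r_c}$ for small $t$. Hence the derivative of $\mathcal L_S$ at $R^*$ in direction $v$ is zero. Integrate the directional derivative along a segment and use (6) and (10). For bounded $f$ and $t>0$, we obtain
$$\frac{\mathcal L_S(R^*+f+tv)-\mathcal L_S(R^*+f)}t=\Big\langle f+\frac t2v,Hv\Big\rangle+O\Big(\|v\|_\infty\sup_{0\le s\le t}\Lambda(f+sv)\Big).\tag{12}$$

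*Step 2: rotations.* Let $\Pi$ be the orthogonal projection in $L^2(\mu)$ onto
$$\mathcal N=\{AR^*:A^\top=-A,\ AR^*=0\text{ a.e. on }\mathcal X_{\rm sat}\}.$$
The moment condition gives $\|A\|\le C\|AR^*\|_2$ for every matrix $A$. Hence $\|\Pi f\|_\infty\le C\|f\|_2$.

For $AR^*\in\mathcal N$, the function $s\mapsto\mathsf d(R-\exp(sA)R^*)$ is minimal at zero by the choice of $O$. Its $L^1$ term is constant. Differentiating gives $\langle e,AR^*\rangle=0$, so $\Pi e=0$.

Now let $v$ be admissible. By Assumption 3(i) and (12), there are orthogonal matrices $O_t$ with
$$\mathsf d\big(O_t(R^*+tv)-R^*\big)\le\tfrac K2t^2\langle v,Hv\rangle+o(t^2),\qquad t\downarrow0 .$$
The moment condition implies $O_t-I=O(t)$. Along a subsequence, $(O_t-I)/t$ tends to a skew-symmetric matrix $A$. The $L^1$ term forces $AR^*\in\mathcal N$. The $L^2$ term gives $\|v+AR^*\|_2^2\le\frac K2\langle v,Hv\rangle$. Consequently $\widetilde H=H+\Pi$ satisfies
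$$\langle v,\widetilde Hv\rangle\ge c\|v\|_2^2\quad\text{for all admissible }v.\tag{13}$$

*Step 3: a bounded representer.* Let $\mathcal V$ be the linear space of piecewise polynomial maps, with the boxes and degree of Step I, that vanish on $\mathcal X_{\rm sat}$. By (13), there is a deterministic $v\in\mathcal V$ with $\|v\|_2\le C$ and
$$\langle\widetilde Hv,f\rangle=\langle g,f\rangle\quad\text{for all }f\in\mathcal V.\tag{14}$$

We claim that $\|v\|_\infty\le C$. Take a box $Q$ on which $\sup_Q|v|=\|v\|_\infty$. Splitting the integral in $H$ at $|a|=s\le1$ and using (9) gives
$$\sup_Q|\widetilde H(v\mathbf 1_{Q^c})|\le C(s\|v\|_\infty+s^{-1}\|v\|_2).$$
Use (2), then (13), then (14) with $f=v\mathbf 1_Q$:
$$c\mu(Q)\|v\|_\infty^2\le\langle g-\widetilde H(v\mathbf 1_{Q^c}),v\mathbf 1_Q\rangle\le C\mu(Q)\|v\|_\infty(s\|v\|_\infty+s^{-1}).$$
Taking $s$ to be a small constant proves the claim.

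The function $g-\widetilde Hv$ is therefore bounded by $C$, and it is orthogonal to $\mathcal V$. Decompose
$$e=(R-R_M)\mathbf 1_{\mathcal X_{\rm free}}+(R_M-R^*)\mathbf 1_{\mathcal X_{\rm free}}+e\mathbf 1_{\mathcal X_{\rm sat}}.$$
The first term is in $\mathcal V$, and the other two have $L^1$ norm $O(\epsilon_N)$. Since $\Pi e=0$,
$$\langle g,e\rangle=\langle Hv,e\rangle+O(\epsilon_N).\tag{15}$$

*Step 4: empirical optimality.* Let $\mathcal U$ be the union of the boxes $Q\subset\mathcal X_{\rm free}$ with $\sup_Q|R|>B-1/2$. On each of them, either $\sup_Q|R_M-R^*|>1/4$ or $\sup_Q|R-R_M|>1/4$. Lemma A.1, (2) and (8) give $\mu(\mathcal U)\le C\epsilon_N$. Put $\bar v=v\mathbf 1_{\mathcal U^c}$. Then
$$|\langle H(v-\bar v),e\rangle|=|\langle v-\bar v,He\rangle|\le C\epsilon_N .\tag{16}$$

Both maps $O^\top(R\pm\bar v/N)$ belong to $\mathcal F_c$. Define
$$\mathsf q(f,y)=N\{\nu_O(f+y/N)-\nu_O(f)\}.$$
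Minimality of $\widehat R_c$, together with (8), (10) and (12), yields
$$0\le\pm\langle H\bar v,e\rangle+C\epsilon_N\log N+\mathsf q(R,\pm\bar v).\tag{17}$$

In the kernels of $\mathsf q(f,y)$, each distance $|\delta f|$ is replaced by
$$\int_0^1u(\delta f+s\,\delta y/N)\cdot\delta y\,ds .$$
For $y=\pm v$ or $\pm\bar v$, this is bounded by $C$ and vanishes outside $\Omega$. Thus (7) with $D=1$ gives $|\mathsf q(R^*,\pm v)|\le C\epsilon_N$.

By (5) and (10), the kernels of $\mathsf q(R,\pm\bar v)-\mathsf q(R^*,\pm v)$ have second moment at most
$$C\{\|e\|_2^2\log N+N^{-1}+\mu(\mathcal U)\}\le C\epsilon_N\log N .$$
This includes the Gaussian terms. For them, $a$ is replaced by $R^*(X)-OG$, and (9) holds for the integral over $G$ because $r_c\ge2$.

These kernels are $CN$-Lipschitz in $(O,R)$, and there are at most $2^M$ possible sets $\mathcal U$. So (7) applies with $D=M$ and bounds the difference by $C\epsilon_N\sqrt{\log N}$. Using both signs in (17) gives $|\langle H\bar v,e\rangle|\le C\epsilon_N\log N$. The lemma follows from (11), (15) and (16). ∎

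### B.2 Theoretical results for learning $R_t$

**Proof of Theorem 1.** Choose $f$ with coordinates in the net and within $\eta$ of those of $f^*$. Put $\widetilde R_t=T_Bf$ and $\nu_T=(\mathcal L_{T,n}-\mathcal L_T)(\cdot,\widehat R_c)$. Then
$$\Delta_T\le\sup_{R,R'\in\mathcal F_t}|\nu_T(R)-\nu_T(R')|+|\mathcal L_T(\widetilde R_t,\widehat R_c)-\mathcal L_T(\widetilde R_t,R_c^*)|+\Delta_T(\widetilde R_t,R_c^*).\tag{18}$$
Lemma 2 bounds the middle term, since $\widetilde R_t$ is deterministic.

*Stochastic error.* Given the source data, Hoeffding's inequality for U-statistics shows that $\nu_T(R)-\nu_T(R')$ is sub-Gaussian with scale $C\|R-R'\|_\infty/\sqrt{n_0}$. By Lemma A.1, the entropy of $\mathcal F_t$ at scale $s$ is $\widetilde{\mathcal O}(\max\{s,\eta\}^{-1/\tilde\beta_t})$. Dudley's inequality (Vershynin, 2018, Section 8.1) bounds the expected supremum by $Cn_0^{-1/2}$ times the integral of the square root of the entropy. This is
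$$\widetilde{\mathcal O}\big(n_0^{-1/2}(1+\eta^{1-1/(2\tilde\beta_t)})\big)=\widetilde{\mathcal O}(n_0^{-\alpha_t}).\tag{19}$$

*Approximation error.* Let $R^-=T_B(2f^*-f)$. By minimality of $R_t^*$,
$$\Delta_T(\widetilde R_t,R_c^*)\le\mathcal L_T(\widetilde R_t,R_c^*)+\mathcal L_T(R^-,R_c^*)-2\mathcal L_T(R_t^*,R_c^*).$$
The right side is an expectation, with bounded weights, of second differences of $|(\delta R_t,\delta R_c^*)|$, $|\delta R_t|$ and $|R_t(X_0)-G|$. Each second difference is $O(\eta)$.

With probability $1-O(\eta)$, no coordinate of $f^*(X_0)$ or $f^*(X_0')$ is within $\eta$ of $\pm B$. On this event $T_B$ is affine along the perturbation. If all the relevant coordinates are truncated, the second difference is zero. Otherwise, say that coordinate $j$ at $X_0$ is not truncated. By (4), the second difference is then at most
$$C\min\{\eta,\ \eta^2/|f_j^*(X_0)-V|\},$$
where $V$ is $R^*_{t,j}(X_0')$ or $G_j$. The variable $V$ is independent of $X_0$, and $f_j^*(X_0)$ has a bounded density. The expectation is therefore $O(\eta^2\log(1/\eta))$, which is $\widetilde{\mathcal O}(n_0^{-\alpha_t})$.

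Together with Lemma 1, this proves the main assertion. The exceptional events contribute $O(1/N)$.

Without Assumption 3(ii), the middle term of (18) is at most $C\|e\|_2\le C\sqrt{\epsilon_N}$ by (8). Without Assumption 4, the last term is at most $C\eta$ by Lipschitz continuity. For $\eta=n_0^{-\tilde\beta_t}$, this term and the left side of (19) are $\widetilde{\mathcal O}(n_0^{-\min\{\tilde\beta_t,1/2\}})$. ∎

### B.3 Models for the lower bounds

We construct models in which the minimizer over $\mathcal R_r$ of
$$\mathcal L(R)=-\mathbb V(R(X),Y)+\lambda\mathbb D(R(X)\Vert\gamma_r)$$
is known exactly. Here $r\ge2$ and $\lambda>0$.

**Responses.** Let $\chi$ be a feature map into $\mathbb R^\ell$ with coordinates bounded by $\bar\chi$. Let $Y$ take $2\ell$ values $y_{j,\pm}$ at mutual distance $8\ell^2\bar\chi^2$, with
$$P(Y=y_{j,\pm}\mid X=x)=\frac1{2\ell}\Big(1\pm\frac{\chi_j(x)}{2\bar\chi}\Big).$$
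Then $\mathbb E(|Y-Y'|\mid X,X')$ equals a constant minus $\chi(X)\cdot\chi(X')$. Hence
$$-\mathbb V(R(X),Y)=\mathbb E[\kappa(X,X')|\delta R|],\qquad \kappa(x,x')=(\chi(x)-\mathbb E\chi)\cdot(\chi(x')-\mathbb E\chi).\tag{20}$$
For fixed $\bar\chi$ and a fixed law of $X$, the Kullback–Leibler divergence between two such models is at most $C\mathbb E|\chi-\tilde\chi|^2$.

**Anchors.** Fix dyadic cubes of equal size with disjoint closures. They are one cube $F$ and *anchor* cubes $A_{k,\sigma}$, indexed by $k\in\{\pm1\}^r$ and $\sigma\in\{\pm1\}$. Regard $k$ and $\sigma$ as functions on the anchors. Write $\mathbb E_A$ and $\mathbb E_F$ for averages over independent uniform points of the anchors and of $F$.

An *assignment* is a map that equals $\Theta(k)$ on the anchors, for a bijection $\Theta:\{\pm1\}^r\to\{\pm B\}^r$. It is *rigid* if $\Theta(k)=BOk$ for a signed permutation matrix $O$. Let $\Theta_R$ be an assignment minimizing $\mathbb E_A|R-\Theta|$. Define
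$$\Phi_\tau(R)=\mathbb E_A\big[(2^r\mathbf 1\{k=k'\}-1+\tau k\cdot k')|\delta R|\big].$$
The weight in this expression is $\chi^\tau(k)\cdot\chi^\tau(k')$, where $\chi^\tau$ has the centered coordinates
$$\chi^\tau_I(k)=(1+\tau\mathbf 1\{|I|=1\})^{1/2}\prod_{i\in I}k_i,\qquad\emptyset\ne I\subset\{1,\dots,r\}.$$

**Lemma B.1.** There are $c,\tau_0>0$ such that, for $0\le\tau\le\tau_0$ and $R\in\mathcal R_r$,
$$\Phi_\tau(R)-\Phi_\tau(Bk)\ge c\,\mathbb E_A|R-\Theta_R|+c\tau\mathbf 1\{\Theta_R\text{ is not rigid}\}.$$

*Proof.* Let $D^*$ be the mean distance between two independent uniform vertices of $[-B,B]^r$. For any law on the vertices, $D^*$ minus its mean distance is its energy distance from the uniform law. This is positive unless the law is uniform. Rounding coordinates independently to $\pm B$ while preserving their means does not decrease expected distances. Hence $\mathbb E_A|\delta R|\le D^*$ for all $R$.

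Let $D_w=\mathbb E_A(|\delta R|\mid k=k')$. Then
$$\Xi:=\Phi_0(R)-\Phi_0(Bk)=D_w+(D^*-\mathbb E_A|\delta R|)$$
is a sum of two nonnegative terms. There are points $z_k\in[-B,B]^r$ with $\mathbb E_A|R-z_k|\le D_w$. They satisfy $D^*-\mathbb E_A|z_k-z_{k'}|\le2\Xi$.

Round all coordinates of all the $z_k$ as above. By the first paragraph, the outcome fails to be a bijection with probability at most $C\Xi$. The most likely outcome has probability at least $2^{-r2^r}$. If it is not a bijection, then $\Xi\ge c$. If it is a bijection $\Theta$, flipping coordinate $i$ of $\Theta(k)$ gives a non-bijection of probability at least $c|z_{k,i}-\Theta(k)_i|$. In both cases $\mathbb E_A|R-\Theta_R|\le C\Xi$.

The additional term of $\Phi_\tau$ is $C\tau$-Lipschitz in $L^1$, and $\Phi_0$ is constant on assignments. For small $\tau_0$ it therefore suffices to compare the additional term on assignments. For every assignment, $|\Theta(k)-\Theta(k')|$ has the same law as $B|k-k'|$. Also, $k\cdot k'$ is strictly decreasing in $|k-k'|$. By the rearrangement inequality, $\mathbb E_A[k\cdot k'|\delta\Theta|]$ is minimal exactly when $\Theta/B$ preserves distances, that is, when $\Theta$ is rigid. There are finitely many assignments, so the gap is positive. ∎

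Identify $F$ with $[0,1]^d$. For a smooth $\varphi$ supported inside $F$, with $|\varphi|\le1$ and $|\partial_1\varphi|\le1/2$, put
$$R_\varphi=Bk\ \text{ on the anchors},\qquad R_\varphi(x)=\rho\,(x_1+\varphi(x),x_2,\dots,x_2)\ \text{ on }F .$$
Under the uniform law on $F$, the first two coordinates have joint density at most $2/\rho^2$. This gives the small-ball bound of Assumption 3(ii).

**Lemma B.2.** Let $B$ be large and $\rho$ small. For each such $\varphi$ there is a model $P_\varphi$ such that, for all $R\in\mathcal R_r$,
$$\mathcal L(R)-\mathcal L(R_\varphi)\ge c(\mathbb E_F|e|^2+\mathbb E_A|e|),\qquad e=O_RR-R_\varphi .$$
Here $O_R$ is a signed permutation matrix minimizing $\mathbb E_A|OR-Bk|$, so it does not depend on $\varphi$. The covariate law and the response values do not depend on $\varphi$, and
$$\mathrm{KL}(P_\varphi,P_{\tilde\varphi})\le C\mathbb E_F|\varphi-\tilde\varphi|^2 .$$

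*Proof. The potential of the anchors.* Put $U(z)=h(z)-\mathbb E_A|z-Bk|$. Jensen's inequality gives $\mathbb E_A|z-Bk|\le(|z|^2+rB^2)^{1/2}$, so
$$U(z)-U(0)\ge h(z)-h(0)-\frac{|z|^2}{2\sqrt rB}.$$
For $z\in[-B,B]^r$ with $|z|\ge4h(0)$, the right side is at least $|z|/4$, because $h(z)\ge|z|$. For $|z|\le4h(0)$ it is at least $c|z|^2$ when $B$ is large, because $\nabla h(0)=0$ and $\nabla^2h$ is positive definite. Thus $U(z)-U(0)\ge c|z|^2$ on $[-B,B]^r$. In particular $\nabla U(0)=0$ and $\nabla^2U(0)\succ0$.

Let $\Psi_\zeta(z)=\lambda U(z)+\mathbb E_A[(\zeta\cdot k)|z-Bk|]$. There is $\rho_0\in(0,1)$ such that
$$\Psi_\zeta(z)-\Psi_\zeta(z_0)-\nabla\Psi_\zeta(z_0)\cdot(z-z_0)\ge c|z-z_0|^2\tag{21}$$
whenever $z\in[-B,B]^r$ and $|z_0|,|\zeta|\le\rho_0$. For $z$ near zero, this follows from continuity of the Hessian. For other $z$, it follows from uniform continuity of the left side in $(z_0,\zeta)$.

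*Stationarity.* Let $X$ be uniform on $F$ with probability $\pi\le1/2$, and uniform on the anchors otherwise. On the anchors use the features $\sqrt\Gamma\chi^{\tau_0}(k)$, where $\Gamma\ge1$. On $F$, let the coordinates with $|I|=1$ form the vector $\zeta(x)/\sqrt{\Gamma(1+\tau_0)}$, and let the others vanish. Here $|\zeta|\le\rho_0$.

For $x\in F$ and $x'$ in an anchor, $\chi(x)\cdot\chi(x')=\zeta(x)\cdot k'$. For all pairs, $\kappa(x,x')=\chi(x)\cdot\chi(x')+O(\pi)$, uniformly in $\Gamma$. By (20), up to a constant,
$$\mathcal L(R)=\mathbb E[(\kappa-\lambda)|\delta R|]+2\lambda\mathbb Eh(R).$$
Its derivative at $R_\varphi$ vanishes in all directions supported on $F$ if
$$\lambda\nabla U(R_\varphi(x))+J(R_\varphi(x))\zeta(x)+\pi\mathcal E(\zeta,\varphi)(x)=0,\qquad x\in F.\tag{22}$$
Here $J(z)=\mathbb E_A[u(z-Bk)k^\top]$, so $J(0)=-I/\sqrt r$. The last term has the form
$$\mathcal E(\zeta,\varphi)(x)=\mathbb E_A[p_1u(R_\varphi(x)-Bk')]+\mathbb E_F[p_2u(R_\varphi(x)-R_\varphi(X'))],$$
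where $p_1,p_2$ are polynomials in $\zeta(x)$, $\zeta(X')$, $\mathbb E_F\zeta$ and $k'$. Their coefficients are bounded uniformly in $\pi$ and $\Gamma$.

Thus $\mathcal E$ is bounded, and it is Lipschitz in $\zeta$ for the $L^2(F)$ norm. It is also Lipschitz in $\varphi$ for this norm. This follows from (5) and the Schur test, because $\sup_x\mathbb E_F|R_\varphi(x)-R_\varphi(X')|^{-1}\le C/\rho$.

For small $\rho$, and then small $\pi$, the map
$$\zeta\mapsto-J(R_\varphi)^{-1}\{\lambda\nabla U(R_\varphi)+\pi\mathcal E(\zeta,\varphi)\}$$
is an $L^2$ contraction of the closed set $\{|\zeta|\le\rho_0\}$ into itself. Its fixed point solves (22) and is Lipschitz in $\varphi$. This defines $P_\varphi$ and proves the divergence bound.

*Growth.* Replace $R$ by $O_RR$. Let $R^\circ$ equal $R$ on $F$ and $Bk$ on the anchors. The functional $\mathcal L-\Gamma(1-\pi)^2\Phi_{\tau_0}$ is Lipschitz in $L^1$, uniformly in $\Gamma$. By Lemma B.1, for large $\Gamma$,
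$$\mathcal L(R)-\mathcal L(R^\circ)\ge(c\Gamma-C)\mathbb E_A|e|\ge\mathbb E_A|e| .$$
In $\mathcal L(R^\circ)-\mathcal L(R_\varphi)$, the linear term vanishes by (22). What remains is $2\pi$ times the $\mathbb E_F$-average of the left side of (21), taken at $(\zeta(x),R(x),R_\varphi(x))$, together with Taylor remainders of distances that have weights $O(\pi^2)$. By (4) and the small-ball bound,
$$\mathcal L(R^\circ)-\mathcal L(R_\varphi)\ge(c\pi-C\pi^2/\rho)\,\mathbb E_F|e|^2 .$$
Choosing $\rho$, $\pi$ and $\Gamma$ in this order completes the proof. ∎

**Lemma B.3.** Suppose $\beta_1\ge1$ and $\varepsilon\ge n^{-2\tilde\beta/(2\tilde\beta+1)}$. There is a finite family of functions $\varphi$ as above, with $B^{\boldsymbol\beta}_{p,q}$ norms at most $C$, that has the following property. For an estimator $\widehat R$ based on $n$ observations from $P_\varphi$, put $e=O_{\widehat R}\widehat R-R_\varphi$. If $\max_\varphi\mathbb E_\varphi\mathbb E_F|e|^2\le\varepsilon$, then
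$$\max_\varphi\mathbb E_F|\mathbb E_\varphi e|\ge c(n\varepsilon)^{-\tilde\beta}.$$

*Proof.* Put $L=C_1n\varepsilon\ge1$, with $C_1$ large. Split side $i$ of $F$ into $L_i=\lceil L^{\tilde\beta/\beta_i}\rceil$ equal parts. This gives between $L$ and $2^dL$ boxes. Let $\varphi_j$ be a fixed smooth bump rescaled to box $j$, and put
$$\varphi_\omega=t\sum_j\omega_j\varphi_j,\qquad\omega_j\in\{\pm1\},\qquad t=c_1L^{-\tilde\beta}\le\sqrt\varepsilon .$$
For small $c_1$, we have $|\varphi_\omega|\le1$, and $|\partial_1\varphi_\omega|\le1/2$ because $\beta_1\ge1$.

The $\mathsf r$th difference of $\varphi_\omega$ with step $y$ is at most $Ct\min\{1,(\sum_iL_i|y_i|)^{\mathsf r}\}$. With $s_l=L^{\tilde\beta}2^{-l}$, this gives
$$2^lw_l(\varphi_\omega)\le C\min\{s_l^{-1},s_l^{\mathsf r/\max_i\beta_i-1}\}.$$
The Besov norms are therefore bounded.

Define $\theta_j=t\omega_j+\mathbb E_F(e_1\varphi_j)/(\rho\mathbb E_F\varphi_j^2)$. The dependence on $\omega$ cancels, so $\theta_j$ is a statistic. Write "avg" for the average over $j$ and $\omega$. Bessel's inequality gives $\operatorname{avg}\mathbb E_\omega\theta_j^2\le C\varepsilon$.

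The Cauchy–Schwarz inequality, with the bound of the squared Hellinger distance by the divergence, gives
$$|\mathbb E_P\theta-\mathbb E_Q\theta|^2\le2\,\mathrm{KL}(P,Q)(\mathbb E_P\theta^2+\mathbb E_Q\theta^2).$$
If two sign vectors differ only in coordinate $j$, the laws of the samples have divergence at most $Cnt^2/L$. Pairing such vectors, we obtain for large $C_1$
$$\operatorname{avg}\ \omega_j\mathbb E_\omega\theta_j\le Ct\sqrt{n\varepsilon/L}\le t/2 .$$
Therefore
$$t/2\le\operatorname{avg}|\mathbb E_\omega\theta_j-t\omega_j|\le C\max_\omega\mathbb E_F|\mathbb E_\omega e| ,$$
which proves the lemma. ∎

### B.4 Proof of Theorem 2

Give every source domain the law $P_\varphi$, with $r=r_c$ and $\lambda=\lambda_E$, and let the domain label be independent and uniform. Then $\mathcal L_S=S\mathcal L$. Assumption 3 holds with $R_c^*=R_\varphi$, with $\mathcal X_{\rm free}=F$, and with the anchors as $\mathcal X_{\rm sat}$.

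A function that is affine on each of the separated cubes has a smooth extension. Together with Lemma B.3, this verifies Assumption 2 in all the models below. We permute coordinates when needed so that $\beta_1\ge1$. Wherever $R_t^*$ equals a vertex $By$, with $y\in\{\pm1\}^{r_t}$, we take $f^*(x)=(B+x_1)y$. This gives the density bound in Assumption 4.

**The source term in (i).** Lemmas B.2 and B.3, with $C\varepsilon$ in place of $\varepsilon$, provide a $\varphi$ for which the bias $\bar e=\mathbb E_\varphi e$ of the first step satisfies
$$\mathbb E_F|\bar e|\ge c(N\varepsilon)^{-\tilde\beta_c}.$$
The first step does not use target data, so we may choose the target model in terms of $\bar e$.

Let $X_0$ be uniform on $F$ with probability $\pi_0\le1/2$, and uniform on the anchors otherwise. On the anchors put $\xi=k$. On $F$ put $\sigma=1$ and $\xi=-u(\bar e)$. Use the features $\sqrt{\Gamma_0}(\sigma,\sqrt{\tau_1}\xi)$. By (20),
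$$\mathcal L_T(R_t,R)/\Gamma_0=\mathbb E\big[(\sigma\sigma'+\tau_1\xi\cdot\xi')|(\delta R_t,\delta R)|\big]+\text{remainder},\tag{23}$$
where the remainder is $C(\pi_0+1/\Gamma_0)$-Lipschitz in $(R_t,R)$ for the $L^1$ norm of the target law.

We claim that $R_t^*=\sigma B\mathbf 1$ minimizes $\mathcal L_T(\cdot,R)$ for every $R\in\mathcal R_{r_c}$. Let $Bm_i^+$ and $-Bm_i^-$ be the means of $R_{t,i}(X_0)$ given $\sigma=1$ and $\sigma=-1$. Changing signs of coordinates of $R_t$ does not change $\mathcal L_T$, so assume $m_i^++m_i^-\ge0$.

Consider the term of (23) with weight $\sigma\sigma'$. On pairs with $\sigma=\sigma'$, it is minimal at $R_t^*$. For the other pairs, use $4B^2-(z-z')^2\ge2(B^2+zz')$ for $z,z'\in[-B,B]$. The excess of this term over its value at $R_t^*$ is at least
$$c\,\mathbb E(4B^2r_t-|\delta R_t|^2\mid\sigma\ne\sigma')\ge c\sum_i(1-m_i^+m_i^-)\ge c\sum_i\Big(1-\frac{m_i^++m_i^-}2\Big)\ge c\,\mathbb E|R_t-R_t^*| .$$
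This dominates the changes in the other terms when $\tau_1$, $\pi_0$ and $1/\Gamma_0$ are small. The claim follows. Fix such a $\tau_1$.

For $x\in F$, the function $g$ in (11), with $R_t=R_t^*$, is a positive constant times
$$\mathbb E_A\Big[\frac{(\sigma'+\tau_1\xi(x)\cdot k')(R_\varphi(x)-Bk')}{|((1-\sigma')B\mathbf 1,\ R_\varphi(x)-Bk')|}\Big]+O(\pi_0+1/\Gamma_0)=-c_2\tau_1\xi(x)+O(\rho+\pi_0+1/\Gamma_0),$$
with $c_2>0$. Indeed, when $R_\varphi(x)$ is replaced by zero, the denominator depends only on $\sigma'$. The vector $k'$ is independent of $\sigma'$ and has mean zero and identity covariance. For small $\rho$, $\pi_0$ and $1/\Gamma_0$, we obtain $g\cdot\bar e\ge c|\bar e|$ on $F$. The claim, (11) and Lemma B.2 now give
$$\mathbb E\Delta_T\ge\langle g,\bar e\mathbf 1_F\rangle-C\mathbb E\mathsf d(e)\ge c(N\varepsilon)^{-\tilde\beta_c}-C\varepsilon .$$

**The target term in (i).** Fix the source model with $\varphi=0$. Place the target covariates on a second configuration of cubes, with $r=r_t$, inside one source anchor. There $R_c^*$ is constant. Hence $\mathcal L_T(\cdot,R_c^*)$ is the objective $\mathcal L$ with $\lambda=\lambda_{E,0}$. By Lipschitz continuity and the linear growth on the source anchors,
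$$\mathbb E\Delta_T\ge\mathbb E\{\mathcal L(\widehat R_t)-\mathcal L(R_t^*)\}-C\varepsilon .$$
It remains to bound the first term on the right from below by $cn_0^{-\alpha_t}$.

First use the models of Lemma B.2 on the target, and put $\varepsilon_0=n_0^{-2\tilde\beta_t/(2\tilde\beta_t+1)}$. By Lemma B.3, in some model either the mean squared error exceeds $\varepsilon_0$, or the $L^1$ norm of the bias is at least $c\sqrt{\varepsilon_0}$. In both cases Lemma B.2 gives an excess risk of at least $c\varepsilon_0$.

Next use only the target anchors, with features $\sqrt\Gamma\chi^\tau(k)$ and $\tau=c_3n_0^{-1/2}$. The energy distance is the same for all assignments. For large $\Gamma$, Lemma B.1 therefore gives
$$\mathcal L(R)-\mathcal L(Bk)\ge c\tau\mathbf 1\{\Theta_R\text{ is not rigid}\}.\tag{24}$$
Define a second model in the same way from the labels $\tilde k=(k_1,k_1k_2,k_3,\dots,k_r)$. The products $\prod_{i\in I}\tilde k_i$ are a permutation of the products $\prod_{i\in I}k_i$. After reordering coordinates, the two feature maps thus differ by $O(\tau)$. For small $c_3$, Pinsker's inequality shows that the two laws of the sample are at total variation distance at most $1/2$.

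The map $k\mapsto\tilde k$ is not an isometry, so no assignment is rigid in both models. In one of the models, the indicator in (24) therefore has expectation at least $1/4$ at $R=\widehat R_t$. This gives the bound $cn_0^{-1/2}$. Taking the larger of the source and target bounds proves (i).

**Part (ii).** Put $\varrho=\max\{n_0^{-\alpha_t},N^{-\tilde\beta_c/(\tilde\beta_c+1)}\}$. Suppose that both worst-case risks are at most $\varepsilon=c_4\varrho$, with $c_4\le1$. For large $N$, part (i) applies. If $\varrho$ equals the second term in the maximum, then $(N\varepsilon)^{-\tilde\beta_c}\ge\varrho$. In either case (i) gives $c_4\varrho\ge(c-Cc_4)\varrho$, which is false for small $c_4$. Finally, $N\ge n_0$ implies $N^{-1/2}\le n_0^{-\alpha_t}$, so $N^{-\alpha_c}\le\varrho$.

**Part (iii).** Support the sources on the anchors, with features $\sqrt\Gamma\chi^0(k)$. As in (24), every assignment minimizes $\mathcal L_S$. Let $D_c$ and $D_t$ be the diameters of $[-B,B]^{r_c}$ and $[-B,B]^{r_t}$.

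The three squared distances between any three points of $[-B,B]^{r_c}$ sum to at most $2D_c^2$. Hence there are two anchors with different labels $k$ such that
$$\mathbb E|\widehat R_c(X)-\widehat R_c(X')|^2\le2D_c^2/3$$
for independent $X,X'$ uniform on them. Choose $R_c^*$ to be an assignment that sends these two anchors to opposite vertices.

Give the two anchors equal target mass and the features $\pm\sqrt{\Gamma_0}$. As in the claim above, the map $R_t^*$ equal to $\pm B\mathbf 1$ on them is optimal. By (20) and Jensen's inequality,
$$\mathbb E\Delta_T\ge\frac{\Gamma_0}2\Big\{(D_t^2+D_c^2)^{1/2}-(D_t^2+2D_c^2/3)^{1/2}\Big\}-C ,$$
where $C$ bounds the two penalties at $(R_t^*,R_c^*)$ and does not depend on $\Gamma_0$. The right side is positive for large $\Gamma_0$. ∎
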